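\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[The critical moment for the barycentric inequality]{The critical moment for the quantitative isoperimetric inequality with the barycentric distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G. Croce and A. Henrot recently proved that the ratio $\delta/\lambda_0^2$ between the isoperimetric deficit and the squared barycentric asymmetry has a minimizer among planar sets of area $\pi$ and diameter at most $D$, when $D$ is large. We determine how far the constraint can be weakened by replacing the diameter with the $L^p$ mean of the distance between two points of the set. In $\R^N$ the infimum of the ratio is positive exactly when $p\ge 2N/(N+1)$, and we find its asymptotic behaviour as $D\to\infty$. For large $D$ it is attained when $p>2N/(N+1)$, and also at the critical exponent if $N\ge3$. The plane is exceptional: for $p=4/3$ and large $D$ we compute the infimum in closed form and prove that no set attains it.
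\end{abstract}
\maketitle

\section{Introduction}

Let $B$ be the unit ball of $\R^N$, $N\ge2$, and let $\omega=|B|$. A quantitative isoperimetric inequality estimates the distance from a set $E$ of measure $\omega$ to a ball by means of the deficit
$$\delta(E)=\frac{P(E)}{P(B)}-1 .$$
When the ball may be placed freely, the distance is the Fraenkel asymmetry, and its square is at most $C(N)\delta(E)$ for every set \cite{FMP}. A more concrete choice, studied by Fuglede \cite{Fu93}, is to center the ball at the barycenter $g(E)$. This leads to
$$\lambda_0(E)=\frac{|E\Delta (B+g(E))|}{\omega},\qquad J(E)=\frac{\delta(E)}{\lambda_0(E)^2}.$$

A tiny and remote piece of $E$ can displace the barycenter at almost no cost in perimeter, so $J$ is bounded away from zero only under some restriction. Fuglede \cite{Fu93} assumed convexity. In the plane connectedness is enough \cite{BCH}, and an optimal connected set has just been shown to exist \cite{GPT}. The most general restriction known so far is a bound on the diameter; see also \cite{CPP} for cones and capillarity problems.

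\begin{theo}[\cite{GP}, \cite{CH}]\label{known}
Among sets of measure $\omega$ and diameter at most $D$, the infimum of $J$ is positive. If $N=2$ and $D\ge10$, it is attained.
\end{theo}

The first assertion is due to Gambicchia and Pratelli. The second is due to Croce and Henrot, who go on to study the regularity and the shape of the minimizers. Their existence proof rests on the remark that, when the deficit is small, the secondary components have area $O(\delta^2)$. Such components would have to be extremely far away in order to matter, so a diameter bound is much more than is needed. Our aim is to find out how much less will do.

For $1\le p<\infty$ we set
$$d_p(E)=\left(\frac1{|E|^2}\int_E\int_E|x-y|^p\,dx\,dy\right)^{1/p},$$
and we let $d_\infty(E)$ be the essential diameter. This quantity increases with $p$, and among sets of measure $\omega$ its least value is $b_p=d_p(B)$. For $D>b_p$, let $\cA_p(D)$ be the class of sets of finite perimeter, other than balls, with $|E|=\omega$ and $d_p(E)\le D$. We study
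$$\mu_p(D)=\inf\{J(E):E\in\cA_p(D)\}.$$
Theorem \ref{known} is about $p=\infty$. For finite $p$ the admissible sets may be unbounded. The answer involves the quantities
$$p^*=\frac{2N}{N+1},\qquad \alpha=\frac{N-1}{N}\cdot\frac{p}{p-1},\qquad L=\left(\frac{D^p-b_p^p}{2}\right)^{1/p},$$
where $\alpha=(N-1)/N$ and $L=D$ if $p=\infty$, and the function $\ell(a)=|B\Delta(B+ae_1)|/\omega$. Note that $\alpha=2$ for $p=p^*$ and $\alpha<2$ for $p>p^*$.

\begin{theo}\label{main}
Let $N\ge2$, $1\le p\le\infty$ and $D>b_p$.
\begin{enumerate}
\item If $p<p^*$, then $\mu_p(D)=0$. If $p\ge p^*$, then $\mu_p(D)\ge c(N,p)D^{-\alpha}$ with $c(N,p)>0$, and
$$\lim_{D\to\infty}L^\alpha\mu_p(D)=\gamma:=\inf_{a>0}\frac{a^\alpha}{\ell(a)^2}>0.$$
\item If $p>p^*$, or if $p=p^*$ and $N\ge3$, there is a number $D^*=D^*(N,p)$ such that $\mu_p(D)$ is attained for all $D\ge D^*$. For $N=2$ and $p>4/3$ one can take $D^*=2\sqrt2$.
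\item If $N=2$ and $p=4/3$, there is a number $D_0$ such that, for all $D\ge D_0$,
$$\mu_{4/3}(D)=\frac{\pi^2}{16L^2+80-8\pi^2},$$
and no set attains this value.
\item If $N=2$, $p=4/3$ and $2.6\le D\le3.4$, then $\mu_{4/3}(D)$ is attained.
\end{enumerate}
\end{theo}

Thus the inequality of \cite{GP} extends exactly to $p\ge p^*$, and the planar existence theorem of \cite{CH} extends exactly to $p>4/3$. At the endpoint the role of $D$ is reversed: optimal sets exist for some moderate values and disappear for large ones. The number $D_0$ comes from a compactness argument and is not explicit.

The theorem also gives information for $p=\infty$. The threshold $10$ is lowered to $2\sqrt2$. Moreover, the best constant in $\lambda_0^2\le C\delta$ is asymptotic to $\gamma^{-1}D^{(N-1)/N}$. The correct power of $D$ is asked for in \cite[Remark 2.5]{GP}; in our normalization, the proof given there yields $D^{2N}$ and the example given there yields $D^{(N-1)/N}$.

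The special role of the plane can be guessed from a union of two balls. A small ball of volume fraction $m$ may be put at a distance of about $Lm^{-1/p}$. It then moves the barycenter by $a\approx Lm^{1-1/p}$ and costs about $m^{(N-1)/N}$ in deficit. For $p=p^*$ the ratio $J$ has a finite positive limit as $m\to0$, and two corrections compete. The shrinking of the large ball lowers $J$ by a relative amount of order $m^{1/N}$. The concavity of $\ell$ raises it by a relative amount of order $a^2\approx L^2m^{(N-1)/N}$. The first effect dominates if $N\ge3$. If $N=2$ they have the same order, and the second dominates for large $L$. This recalls the dependence on the dimension in the problem of Brezis and Nirenberg \cite{BN}. The main difficulty in the proof is that the large component should not be a ball. Its best deformation accounts for the term $80-8\pi^2$, and it has to be controlled up to a relative error $O(a^2)$.

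We use three known ideas: a truncation argument going back to Almgren (see \cite[Chapter 29]{Maggi} and \cite{FMP}), the selection principle of Cicalese and Leonardi \cite{CL}, and Fuglede's expansion for nearly spherical sets \cite{Fu89}. A linear equation with a sign function on the right-hand side, similar to \eqref{psi} below, is used in \cite{BCH}. Moment conditions are familiar in the stability theory of the logarithmic Sobolev inequality, see for instance \cite{BDS}, but we have not seen them applied to $\lambda_0$.

Section \ref{sec2} fixes the notation. In Section \ref{sec3} we reduce a set of small deficit to a nearly spherical set and a displacement of the barycenter. Section \ref{sec4} contains the proofs of (1), of (2) for $p>p^*$, and of (4). The critical exponent with large $D$ is treated in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}

Sets are identified up to null sets, and $B_r$ is the ball of radius $r$ centered at the origin. Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $N$ and $p$, and not on $D$. We write
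$$q=\frac{N-1}{N},\qquad \cP(E)=\frac{P(E)}{P(B)},\qquad \cV(E)=\frac{|E|}{\omega},$$
so that the isoperimetric inequality reads $\cP\ge\cV^q$, and $\alpha(1-1/p)=q$. For $p<\infty$, Riesz's rearrangement inequality \cite[Chapter 3]{LL}, applied to the kernel $(k-|x|^p)_+$ with $k\to\infty$, gives
\begin{equation}\label{riesz}
d_p(E)\ge \cV(E)^{1/N}b_p .
\end{equation}
For $p=\infty$ this is the isodiametric inequality.

Let $\kappa=2\omega_{N-1}/\omega$, where $\omega_{N-1}$ is the measure of the unit ball of $\R^{N-1}$. In the plane $\kappa=4/\pi$. Slicing the intersection of two balls gives
$$\ell(a)=\kappa\int_0^a\Big(1-\frac{s^2}4\Big)_+^{(N-1)/2}ds .$$
Hence $\ell$ is concave, $\ell(a)\le\min\{\kappa a,2\}$, and
\begin{equation}\label{ell}
\kappa a-Ca^3\le \ell(a)\le\kappa a-\frac{\kappa}{24}a^3\qquad(0\le a\le2).
\end{equation}
In particular $\gamma>0$ when $\alpha\le 2$.

We need two known results. The first is from \cite{FMP}. The second is the regularity theorem for almost minimizers of the perimeter, see \cite{Tam}, \cite[Chapters 21 and 26]{Maggi} and \cite{CL}.

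\begin{theo}\label{fmp}
If $|E|=\omega$, there is $x\in\R^N$ such that $|E\Delta(B+x)|^2\le C(N)\delta(E)$.
\end{theo}

\begin{theo}\label{reg}
Let $H_n$ be uniformly bounded sets with $|H_n\Delta B|\to0$. Suppose that, for a fixed $\Lambda'$, we have $P(H_n)\le P(H)+\Lambda'|H\Delta H_n|$ for every bounded set $H$. Then for large $n$ we have $H_n=\{r\theta:\theta\in S^{N-1},\,0\le r<\rho_n(\theta)\}$, where $\rho_n\to1$ in $C^1(S^{N-1})$.
\end{theo}

We denote by $\av f$ the mean value of $f$ on $S^{N-1}$, and we put
$$\|f\|^2=\av{f^2+|\nabla f|^2},\qquad Q(f)=\av{|\nabla f|^2-(N-1)f^2}.$$
The first eigenvalues of $-\Delta$ on the sphere are $0$, $N-1$ and $2N$, and the eigenfunctions for $N-1$ are the linear functions. Therefore, if $\av f=0$,
\begin{equation}\label{coer}
Q(f)+C|\av{f\theta}|^2\ge\max\Big\{\tfrac12\|f\|^2,\ (N+1)\av{f^2}\Big\}.
\end{equation}

It is convenient to describe star-shaped sets by
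$$F_v=\{r\theta:0\le r<\rho(\theta)\},\qquad \rho^N=1+Nv .$$
Then $\cV(F_v)=1+N\av v$ and $\cV(F_v\Delta F_{\tilde v})=N\av{|v-\tilde v|}$. We also have
$$\int_{F_v}x\,dx=\frac{N\omega}{N+1}\av{\rho^{N+1}\theta},\qquad \cP(F_v)=\Big\langle\sqrt{\rho^{2N-2}+\rho^{-2}|\nabla v|^2}\Big\rangle.$$
If $\av v=0$ and $\|v\|_{C^1}\le1/(2N)$, Taylor's formula gives
\begin{align}
g(F_v)&=N\av{(v+\tfrac12v^2)\theta}+O(\av{|v|^3}),\label{bar}\\
\delta(F_v)&=\tfrac12Q(v)+\av{R(v,\nabla v)}.\label{per}
\end{align}
Here $R(y,\xi)$ is a smooth function, depending only on $N$, whose expansion at the origin begins with cubic terms of the form $c_1y^3+c_2y|\xi|^2$. These terms have mean value zero if $v$ is odd.

We call $F_v$ \emph{$\eta$-spherical} if $\|v\|_{C^1}\le\eta$, $\av v=0$ and $g(F_v)=0$. The next estimate is due to Fuglede \cite{Fu89}. We include the proof in order to keep track of the constant.

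\begin{lemma}\label{fug}
There is $\eta_0=\eta_0(N)>0$ such that every $\eta_0$-spherical set $F$ satisfies $\lambda_0(F)^2\le C_F\,\delta(F)$, where $C_F=1.01\cdot 2N^2/(N+1)$. In the plane $C_F<2.7$.
\end{lemma}
\begin{proof}
Let $F=F_v$ be $\eta$-spherical with $\eta$ small. By \eqref{bar} we have $|\av{v\theta}|\le C\eta\|v\|$. So \eqref{coer} yields $\|v\|^2\le3Q(v)$ and $(N+1)\av{v^2}\le(1+C\eta)Q(v)$. By \eqref{per}, $\delta(F)\ge(\frac12-C\eta)Q(v)$. It remains to note that $\lambda_0(F)^2=N^2\av{|v|}^2\le N^2\av{v^2}$.
\end{proof}

\section{Sets of small deficit}\label{sec3}

In this section we separate the main body of a set from its remote part, and then make the main body nearly spherical. Neither operation may lose a fixed fraction of the deficit, since we are looking for an exact constant.

\begin{lemma}\label{cut}
Let $|E|=\omega$ and $\cV(E\setminus B)<8^{-N}$. There are radii $2<r_0<r_1<3$ such that the sets $E_0=E\cap B_{r_0}$, $E_1=E\setminus B_{r_1}$ and $E'=E\setminus(E_0\cup E_1)$ satisfy
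$$\cP(E)\ge\cP(E_0)+\cV(E_1)^q+\tfrac12\cV(E')^q .$$
\end{lemma}
\begin{proof}
For $0<t<1/2$ take $r_0=\frac52-t$ and $r_1=\frac52+t$, and put $h(t)=\cV(E')$. For almost every $t$,
$$\cP(E_0)+\cP(E_1)+\cP(E')=\cP(E)+\frac2Nh'(t).$$
By the isoperimetric inequality, it suffices to find such a $t$ with $\frac2Nh'(t)\le\frac12h(t)^q$. If there were none, $h$ would be positive and $(h^{1/N})'>1/4$ almost everywhere. This would give $h(1/2)\ge8^{-N}$, against the assumption.
\end{proof}

\begin{lemma}\label{smooth}
Let $\Lambda=4+\omega$. For each $\eta>0$ there is $\varepsilon>0$ with the following property. If $G\subset B_3$, $|G\Delta B|\le\varepsilon$ and $\cP(G)\le1+\varepsilon$, then there is a translate $F'\subset B_4$ of an $\eta$-spherical set such that
$$\cP(F')+|F'\Delta G|\le\cP(G)+\Lambda|\cV(G)-1| .$$
\end{lemma}
\begin{proof}
It is enough to consider a sequence $G_n$ satisfying the assumptions with $\varepsilon_n\to0$, and to prove the conclusion for large $n$. By compactness in $BV$, the functional
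$$\mathcal E_n(H)=\cP(H)+|H\Delta G_n|+\Lambda|\cV(H)-1|$$
has a minimizer $H_n$ among the subsets of $B_3$. Since $\cP\ge\cV^q\ge1-|\cV-1|$, we have
$$1+|H_n\Delta G_n|\le\mathcal E_n(H_n)\le\mathcal E_n(G_n)\le1+o(1).$$
Thus $|H_n\Delta B|\to0$ and $g(H_n)\to0$. Intersection with $B_3$ does not increase the perimeter. Comparing $H_n$ with $H\cap B_3$, we therefore get, for every bounded $H$,
$$\cP(H_n)\le\cP(H)+(1+\Lambda/\omega)|H\Delta H_n|.$$
So Theorem \ref{reg} applies to $H_n-g(H_n)$.

Let $F_n'$ be the set of measure $\omega$ obtained by dilating $H_n$ about its barycenter. For large $n$ it is a translate of an $\eta$-spherical set and lies in $B_4$. Put $V=\cV(H_n)$. For large $n$ we have $V\ge1/2$ and $\cP(H_n)\le2$, whence
$$\cP(F_n')=V^{-q}\cP(H_n)\le\cP(H_n)+4|V-1|.$$
One of the sets $F'_n$, $H_n$ contains the other, so $|F_n'\Delta H_n|=\omega|V-1|$. It follows that $\cP(F'_n)+|F_n'\Delta G_n|\le\mathcal E_n(H_n)\le\mathcal E_n(G_n)$.
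\end{proof}

\begin{prop}\label{red}
Let $p^*\le p\le\infty$ and $0<\eta\le\eta_0$. There are $\delta_0=\delta_0(N,p,\eta)\in(0,1)$ and $C_0=C_0(N,p)$ such that the following holds for every $D>b_p$. Let $E\in\cA_p(D)$ have deficit $\delta\le\delta_0$, and put
$$\bar\delta=\delta\big(1+C_0\delta^{1/(N-1)}\big).$$
Then $\bar\delta\le2\delta$, and there exist an $\eta$-spherical set $F$, a vector $z$ of length $a$, and a number $s\ge0$, such that
\begin{gather}
\delta(F)+(a/L)^\alpha+s\le\bar\delta,\label{r1}\\
\lambda_0(E)\le\cV(F\Delta(B+z))+C_0s.\label{r2}
\end{gather}
In particular,
\begin{equation}\label{r3}
\lambda_0(E)\le\ell(a)+\sqrt{C_F\,\delta(F)}+2C_0\delta .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1. The three pieces.} By Theorem \ref{fmp} we may translate $E$ so that $|E\Delta B|\le C\sqrt\delta$. For small $\delta_0$ we can apply Lemma \ref{cut}. Put $m=\cV(E_1)$, $m'=\cV(E')$ and $\bar m=m+m'<8^{-N}$. We have $\cP(E_0)\ge1-\bar m$ and $\bar m\le\bar m^q/8$. The lemma then gives $\delta\ge\frac12\bar m^q-\bar m\ge\frac38\bar m^q$. Thus
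\begin{equation}\label{mass}
\bar m\le C\delta^{N/(N-1)},\qquad \cP(E_0)\le1+\delta-m^q .
\end{equation}

\emph{Step 2. The barycenter.} Let $g_0,g_1,g'$ be the barycenters of $E_0,E_1,E'$. Terms that refer to an empty piece are understood to be zero. We have
$$g(E)-g_0=m(g_1-g_0)+m'(g'-g_0),\qquad |g'-g_0|\le6 .$$
Let $p<\infty$. In the integral defining $d_p(E)$ we use \eqref{riesz} on $E_0\times E_0$, and Jensen's inequality on $E_0\times E_1$ and $E_1\times E_0$. This gives
$$D^p\ge(1-\bar m)^{2+p/N}b_p^p+2m(1-\bar m)|g_1-g_0|^p .$$
Hence $m(1-\bar m)|g_1-g_0|^p\le L^p+C\bar m$, and so
$$m|g_1-g_0|\le(1+2\bar m)Lm^{1-1/p}+C\bar m .$$
This also holds for $p=\infty$, because then $|g_1-g_0|\le D=L$. We can therefore choose a vector $z$ with $|g(E)-g_0-z|\le C\bar m$ and $a=|z|\le(1+2\bar m)Lm^{1-1/p}$. Since $\alpha\le2$,
\begin{equation}\label{shift}
(a/L)^\alpha\le m^q+C\bar m .
\end{equation}

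\emph{Step 3. The main body.} For small $\delta_0$, Lemma \ref{smooth} applies to $G=E_0$. Let $F'$ be the resulting set, and put
$$F=F'-g(F'),\qquad s=|F'\Delta E_0|+\bar m.$$
The lemma and \eqref{mass} give $\delta(F)+s\le\delta-m^q+(\Lambda+1)\bar m$. Adding \eqref{shift} and using the first inequality in \eqref{mass}, we obtain \eqref{r1}.

The sets $F'$ and $E_0$ lie in $B_4$ and have measure at least $\omega/2$, so $|g(F')-g_0|\le Cs$. Therefore $|g(E)-g(F')-z|\le Cs$. Also $|E\Delta F'|\le Cs$. The triangle inequality and the bound $\ell(t)\le\kappa t$ now give \eqref{r2}. We reduce $\delta_0$ so that $\bar\delta\le2\delta$. Finally, \eqref{r3} follows from \eqref{r2}, Lemma \ref{fug} and $s\le2\delta$.
\end{proof}

\section{Existence}\label{sec4}

\subsection{The size of the infimum}
Our competitors are obtained by attaching a small ball to a given set.

\begin{lemma}\label{sat}
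Let $F\subset B_2$ be star-shaped about the origin, with $|F|=\omega$. For $0<m<1$ and $d>3$ let
$$E=(1-m)^{1/N}F\ \cup\ (m^{1/N}B+de_1).$$
Then $|E|=\omega$, $d_\infty(E)\le d+3$ and, for $p<\infty$ and any $a\ge0$,
\begin{align*}
d_p(E)^p&\le d_p(F)^p+2m(d+3)^p,\\
\delta(E)&\le\delta(F)+m^q-qm,\\
\lambda_0(E)&\ge\cV(F\Delta(B+ae_1))-2m-\kappa|g(F)|-\kappa|md-a| .
\end{align*}
\end{lemma}
\begin{proof}
The two pieces are disjoint, and any two points of $E$ are at distance at most $d+3$. By \eqref{riesz}, the pairs of points lying in the same piece contribute at most $d_p(F)^p$ to $d_p(E)^p$. The bound on $\delta(E)$ follows from $(1-m)^q\le1-qm$. For the last bound, use $\cV(E\Delta F)=2m$ and $|g(E)-mde_1|\le|g(F)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (1)]
Take $F=B$, $a=Lm^{1-1/p}$ and $d=a/m-3$ in Lemma \ref{sat}. Provided that $a>6m$, the set $E$ belongs to $\cA_p(D)$, and
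\begin{equation}\label{twoballs}
\delta(E)\le m^q,\qquad \lambda_0(E)\ge\ell(a)-Cm .
\end{equation}

If $p<p^*$, we fix $D$ and let $m\to0$. Then $a$ is bounded and $a/m\to\infty$. So $J(E)=O(m^{q-2+2/p})$, and the exponent is positive. Hence $\mu_p(D)=0$.

If $p\ge p^*$, we fix $a$ and let $D\to\infty$. Then $m\to0$ and $m^q=(a/L)^\alpha$. Since $a$ is arbitrary, \eqref{twoballs} gives $\limsup L^\alpha\mu_p(D)\le\gamma$. In particular $\mu_p(D)\to0$.

For the lower bounds let $E\in\cA_p(D)$, and use Proposition \ref{red} with $\eta=\eta_0$. If $\delta=\delta(E)>\delta_0$, then $J(E)\ge\delta_0/4$. Otherwise we have $\ell(a)^2\le a^\alpha/\gamma\le L^\alpha\bar\delta/\gamma$ by \eqref{r1}, and \eqref{r3} gives
$$\lambda_0(E)\le\Big(\sqrt{L^\alpha\bar\delta/(\gamma\delta)}+C\Big)\sqrt\delta .$$
As $\bar\delta\le2\delta$, $L\le D$ and $D>b_p$, in both cases $J(E)\ge cD^{-\alpha}$. Finally, let $D\to\infty$ and choose sets with $J(E)\le(1+1/D)\mu_p(D)$. Their deficit is at most $4J(E)$ and tends to zero, so $\bar\delta/\delta\to1$. The last display then gives $\liminf L^\alpha\mu_p(D)\ge\gamma$.
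\end{proof}

\begin{rem}
Even a logarithmic weakening of the critical moment is impossible. Let $\Phi\ge0$ be nondecreasing with $\Phi(t)=o(t^{p^*})$ as $t\to\infty$. Take the sets in \eqref{twoballs} with $p=p^*$ and $L$ fixed, and let $m\to0$. The integral of $\Phi(|x-y|)$ over $E\times E$ exceeds that over $B\times B$ by at most $o(1)$, while $\limsup J(E)\le(\kappa L)^{-2}$. Here $L$ can be as large as we wish.
\end{rem}

\subsection{Minimizing sequences}
As in \cite{CH}, the only obstacle to existence is convergence to a ball.

\begin{lemma}\label{comp}
Let $p>1$. If $\mu_p(D)$ is not attained, then every minimizing sequence satisfies $\lambda_0(E_n)\to0$ and $\delta(E_n)\to0$.
\end{lemma}
\begin{proof}
Assume that $g(E_n)=0$. The perimeters are bounded, because $\delta\le4J$. Jensen's inequality gives $\int_{E_n}|x|^p\le\omega D^p$, or $E_n\subset\overline{B_D}$ if $p=\infty$. Since $p>1$, the integrals of $1+|x|$ over $E_n\setminus B_r$ tend to zero uniformly in $n$ as $r\to\infty$. Every subsequence therefore has a further subsequence converging in $L^1(\R^N)$ to a set $E$ with $|E|=\omega$ and $g(E)=0$. Along it $\lambda_0(E_n)\to\lambda_0(E)$. By lower semicontinuity, $d_p(E)\le D$ and $\delta(E)\le\liminf\delta(E_n)$. If $\lambda_0(E)>0$, then $E$ is a minimizer. So $\lambda_0(E_n)\to0$, and $\delta(E_n)=J(E_n)\lambda_0(E_n)^2\to0$.
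\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (2) for $p>p^*$, and of (4)]
Suppose that $p\ge p^*$ and that $\mu_p(D)$ is not attained. By Lemma \ref{comp} we may apply Proposition \ref{red} along a minimizing sequence, and $\bar\delta/\delta\to1$.

If $p>p^*$, then $a\le L\bar\delta^{1/\alpha}=o(\sqrt\delta)$, and \eqref{r3} implies $\mu_p(D)\ge1/C_F$. This is false for large $D$, by part (1). In the plane, consider the annulus $\{1<|x|<\sqrt2\}$. It has area $\pi$ and diameter $2\sqrt2$, with $\delta=\sqrt2$ and $\lambda_0=2$. Thus $\mu_p(D)\le\sqrt2/4<1/2.7<1/C_F$ for all $D\ge2\sqrt2$.

If $p=p^*$, then \eqref{r1}, \eqref{r3} and the Cauchy--Schwarz inequality give
$$\lambda_0(E)\le\sqrt{(\kappa^2L^2+C_F)\bar\delta}+2C_0\delta .$$
So $1/\mu_p(D)\le\kappa^2L^2+C_F$. In the plane $L^2\le D^2/(2\sqrt2)$, and for $D\le3.4$ we obtain $1/\mu_p(D)<9.4$. Now take the two discs of radius $1/\sqrt2$ centered at $\pm(1+1/\sqrt2)e_1$, a competitor used in \cite{CH}. Their union has $1/J=4(\sqrt2+1)>9.6$ and $d_{4/3}^2\le d_2^2=\frac72+2\sqrt2<2.6^2$. This is a contradiction when $2.6\le D\le3.4$.
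\end{proof}

\section{The critical exponent}\label{sec5}

From now on $p=p^*$, so that $\alpha=2$ and $1-1/p=q/2$.

\subsection{The best deformation of the main body}
For $0<a\le1/2$ write $B+ae_1=F_{v_a}$. The radial function $\rho_a$ of this ball takes values in $[1/2,3/2]$ and satisfies
$$(\rho_a-1)(\rho_a+1-2a\theta_1)=2a(\theta_1-a/2).$$
The second factor on the left lies in $[1/2,7/2]$. Hence $v_a$ has the sign $\sigma_a=\operatorname{sign}(\theta_1-a/2)$, and
\begin{equation}\label{va}
|v_a|\ge c_0a\,|\theta_1-a/2|,\qquad N\av{|v_a|}=\ell(a),
\end{equation}
with $c_0=c_0(N)>0$.

Let $\sigma_0=\operatorname{sign}\theta_1$. Since $\av{|\theta_1|}=\kappa/N$ and $\av{\theta_1^2}=1/N$, the function $\sigma_0-\kappa\theta_1$ is orthogonal to the linear functions. There is therefore a unique solution of
\begin{equation}\label{psi}
-\Delta\psi-(N-1)\psi=\sigma_0-\kappa\theta_1\quad\text{on }S^{N-1},\qquad\av{\psi\theta}=0 .
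\end{equation}
By elliptic regularity $\psi$ is of class $C^1$. By uniqueness it is odd under $\theta\mapsto-\theta$, and also under the reflection $\theta_1\mapsto-\theta_1$. Consequently $|\psi|\le C|\theta_1|$, and
\begin{equation}\label{sigpsi}
\av{\sigma_0\psi}=Q(\psi)>0,\qquad|\av{(\sigma_a-\sigma_0)\psi}|\le Ca^2 .
\end{equation}
We define
$$\beta=2N^2Q(\psi),\qquad A=\kappa^2L^2+\beta .$$
In the plane, $\sigma_0$ has Fourier cosine coefficients $\pm4/(\pi k)$ for odd $k$, and no others. Thus
$$Q(\psi)=\frac8{\pi^2}\sum_{k=3,5,\dots}\Big(\frac1{k^2-1}-\frac1{k^2}\Big)=\frac8{\pi^2}\Big(\frac14-\frac{\pi^2}8+1\Big)=\frac{10}{\pi^2}-1,$$
and
\begin{equation}\label{A2}
A=\frac{16L^2+80-8\pi^2}{\pi^2}\qquad(N=2).
\end{equation}

The next lemma controls what happens near the set where the two spheres cross.

\begin{lemma}\label{band}
For $f\in C^1(S^{N-1})$, $0<a\le1/2$ and $b>0$,
$$\av{|(\sigma_a-\sigma_0)f|}\le Ca\|f\|,\qquad\big\langle(|f|-b|\theta_1-a/2|)_+\big\rangle\le\frac Cb\|f\|^2 .$$
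\end{lemma}
\begin{proof}
On the band $|\theta_1|\le1/2$ write $\theta=(x,\sqrt{1-x^2}\,\theta')$ with $\theta'\in S^{N-2}$. There the surface measure is comparable to $dx\,d\theta'$. Let $f^*(\theta')$ be the maximum of $|f|$ over $|x|\le1/2$. The one-dimensional Sobolev inequality gives $\int(f^*)^2d\theta'\le C\|f\|^2$. The first estimate follows, because $\sigma_a-\sigma_0$ vanishes outside $\{0\le x\le a/2\}$. For the second, on the band we use $\int_\R(f^*-b|x-a/2|)_+dx=(f^*)^2/b$. Outside the band the integrand is at most $(|f|-b/4)_+\le f^2/b$.
\end{proof}

\begin{prop}\label{key}
There are $\eta_1\in(0,\eta_0]$, $\varepsilon_1>0$ and $C$, depending only on $N$, with the following property. If $F$ is $\eta_1$-spherical, $0<a=|z|\le1/2$ and $0<\Gamma\le\varepsilon_1a$, then
$$\delta(F)-\Gamma\big[\cV(F\Delta(B+z))-\ell(a)\big]\ge-\frac\beta4\Gamma^2-Ca^2\Gamma^2 .$$
\end{prop}

\begin{proof}
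We may assume that $z=ae_1$. Let $F=F_v$, $t=N\Gamma$ and $w=v+t\psi$. We take $\eta_1,\varepsilon_1$ small, and the constants below do not depend on them. Then $t\le a$, $\av w=0$ and $\|w\|_{C^1}\le C(\eta_1+\varepsilon_1)$. Almost everywhere we have
$$|v_a-v|=|v_a|-\sigma_av+2(\sigma_av-|v_a|)_+ .$$
So the left-hand side of the claimed inequality is at least $T_1+T_2-T_3$, where
$$T_1=\delta(F)+t\av{\sigma_0v},\qquad T_2=t\av{(\sigma_a-\sigma_0)v},\qquad T_3=2t\av{(|v|-|v_a|)_+}.$$

\emph{Step 1. The term $T_1$.} Substituting $v=-t\psi+w$ and using \eqref{psi}, we find
$$\tfrac12Q(v)+t\av{\sigma_0v}=-\frac\beta4\Gamma^2+\tfrac12Q(w)+t\kappa\av{w\theta_1}.$$
We have $g(F)=0$, and $\av{\psi\theta}=\av{\psi^2\theta}=0$. So \eqref{bar} gives
$$|\av{w\theta}|\le C\big(t^3+t\|w\|+\|w\|^2\big).$$
The remainder in \eqref{per} satisfies $|R(X+Y)-R(X)|\le C(|X|^2|Y|+|Y|^3)$ for small $X$ and $Y$. Moreover $\av{R(-t\psi,-t\nabla\psi)}=O(t^4)$, because $\psi$ is odd. Hence
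$$|\av{R(v,\nabla v)}|\le C\big(t^4+t^2\|w\|+(\eta_1+\varepsilon_1)\|w\|^2\big).$$
Combining these facts with \eqref{per} and \eqref{coer}, we obtain
$$T_1\ge-\frac\beta4\Gamma^2+\Big(\frac14-C(\eta_1+\varepsilon_1)\Big)\|w\|^2-Ct^2\|w\|-Ct^4 .$$

\emph{Step 2. The term $T_2$.} By \eqref{sigpsi} and Lemma \ref{band},
$$|T_2|\le Ct^2a^2+Cta\|w\|.$$

\emph{Step 3. The term $T_3$.} Since $|\psi|\le C|\theta_1|$, we have
$$|v|\le Ct|\theta_1-a/2|+Cta+|w|.$$
For small $\varepsilon_1$, \eqref{va} shows that the first term on the right is at most $|v_a|/2$. Therefore, with $b=c_0a/4$,
$$(|v|-|v_a|)_+\le(Cta-b|\theta_1-a/2|)_++(|w|-b|\theta_1-a/2|)_+ .$$
We apply Lemma \ref{band} to the constant $Cta$ and to $w$, and get
$$T_3\le C\frac ta\big(t^2a^2+\|w\|^2\big)\le Ct^2a^2+C\varepsilon_1\|w\|^2 .$$

\emph{Step 4. Conclusion.} For small $\eta_1$ and $\varepsilon_1$, and since $t\le a$, the three estimates give
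$$T_1+T_2-T_3\ge-\frac\beta4\Gamma^2+\frac18\|w\|^2-Cta\|w\|-Ct^2a^2 .$$
Minimizing the right-hand side in $\|w\|$ finishes the proof.
\end{proof}

\subsection{A family of competitors}
We now attach a small ball to the deformation just found.

\begin{prop}\label{upper}
For every $D>b_{p^*}$ we have $\mu_{p^*}(D)\le1/A$. The inequality is strict if $N\ge3$.
\end{prop}

\begin{proof}
In this proof constants may depend on $D$. For small $\Gamma>0$ put
$$t=N\Gamma,\qquad a=\frac{\kappa L^2\Gamma}2,\qquad m=(a/L)^{2/q},\qquad F=F_{-t\psi}.$$
Then $|F|=\omega$ and $a=Lm^{1-1/p}$. Since $\psi$ is odd and $\av{\psi\theta}=0$, formulas \eqref{bar} and \eqref{per} give
$$g(F)=O(\Gamma^3),\qquad\delta(F)=\frac\beta4\Gamma^2+O(\Gamma^4).$$
By \eqref{va}, \eqref{sigpsi} and \eqref{ell},
$$\cV(F\Delta(B+ae_1))\ge N\av{\sigma_a(v_a+t\psi)}\ge\kappa a+\frac\beta2\Gamma-C\Gamma^3=\frac A2\Gamma-C\Gamma^3 .$$

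Next we estimate $d_p(F)$. Let $f=\chi_F-\chi_B$ and $U(x)=\int_B|x-y|^pdy$. Then
$$\omega^2\big(d_p(F)^p-b_p^p\big)=2\int fU+\iint f(x)f(y)|x-y|^p\,dx\,dy .$$
The function $f$ has integral zero and $L^1$ norm $O(t)$, and it is supported within distance $O(t)$ of $\partial B$. The function $U$ is locally Lipschitz and constant on $\partial B$. Both terms are therefore $O(t^2)$, say $d_p(F)^p\le b_p^p+2C_1t^2$.

Let $E$ be the set of Lemma \ref{sat} with $d+3=m^{-1/p}(L^p-C_1t^2)^{1/p}$. For small $\Gamma$ we have $d>3$, $E\in\cA_p(D)$ and $md=a+O(m+\Gamma^3)$. Since $m^q=\kappa^2L^2\Gamma^2/4$, the lemma yields
$$\delta(E)\le\frac A4\Gamma^2-qm+C\Gamma^4,\qquad\lambda_0(E)\ge\frac A2\Gamma-C(m+\Gamma^3).$$
The number $m$ is a constant multiple of $\Gamma^{2N/(N-1)}$. So $\lambda_0(E)\ge A\Gamma/4$ for small $\Gamma$, and
$$\delta(E)-\frac{\lambda_0(E)^2}A\le-(q-C\Gamma)m+C\Gamma^4 .$$
In every dimension this gives $J(E)\le1/A+C\Gamma^2$. If $N\ge3$, then $2N/(N-1)<4$, and the right-hand side is negative for small $\Gamma$.
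\end{proof}

\subsection{The lower bound}

\begin{prop}\label{lower}
There are $D_1$, $c_*>0$ and $C_0$, depending only on $N$, such that the following holds. If $D\ge D_1$, $E\in\cA_{p^*}(D)$ and $J(E)\le1/A$, then
\begin{equation}\label{final}
A\,J(E)\,\big(1+C_0\,\delta(E)^{1/(N-1)}\big)\ge1+c_*\lambda_0(E)^2 .
\end{equation}
\end{prop}

\begin{proof}
Write $\lambda=\lambda_0(E)$ and $\delta=\delta(E)$, so that $\delta\le\lambda^2/A\le4/A$. For large $D$ we may apply Proposition \ref{red} with $\eta=\eta_1$, and we obtain $F,z,a,s$. Below, $o(1)$ denotes quantities that tend to zero as $D\to\infty$, uniformly in $E$.

\emph{Step 1. The displacement is small and comparable to $\lambda$.} By \eqref{r3} and \eqref{r1},
$$\lambda\le\ell(a)+C\sqrt\delta\le\ell(a)+o(1)\lambda,\qquad\kappa a\le\kappa L\sqrt{\bar\delta}\le(1+o(1))\lambda .$$
Hence $a>0$ and $\ell(a)\ge(1-o(1))\kappa a$. The ratio $\ell(a)/(\kappa a)$ is nonincreasing, and it is smaller than $1$ at $a=1/2$. For large $D$ we conclude that
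\begin{equation}\label{acomp}
a\le\tfrac12,\qquad\tfrac12\lambda\le\kappa a\le2\lambda .
\end{equation}

\emph{Step 2. Adding the two contributions.} Put $\Gamma=2\lambda/A$. By \eqref{acomp} we have $\Gamma/a\le4\kappa/A=o(1)$. So, for large $D$, Proposition \ref{key} applies and $C_0\Gamma\le1$. From \eqref{r1} and \eqref{r2} we get
$$\bar\delta-\Gamma\lambda\ge\Big(\delta(F)-\Gamma\big[\cV(F\Delta(B+z))-\ell(a)\big]\Big)+\Big(\frac{a^2}{L^2}-\Gamma\ell(a)\Big).$$
The first parenthesis is estimated by Proposition \ref{key}. For the second, \eqref{ell} gives
$$\frac{a^2}{L^2}-\Gamma\ell(a)\ge\frac{a^2}{L^2}-\kappa\Gamma a+\frac\kappa{24}\Gamma a^3\ge-\frac{\kappa^2L^2}4\Gamma^2+\frac\kappa{24}\Gamma a^3 .$$
Therefore
$$\bar\delta\ge\Gamma\lambda-\frac A4\Gamma^2+\Gamma a^3\Big(\frac\kappa{24}-C\frac\Gamma a\Big).$$
The first two terms add up to $\lambda^2/A$. For large $D$ the last term is at least $\kappa\Gamma a^3/48$, which by \eqref{acomp} is at least $c_*\lambda^4/A$. This is \eqref{final}.
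\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (3), and of (2) for $p=p^*$]
Let $N=2$, and take $D\ge D_1$ so large that $A>C_0/c_*$. Suppose that some admissible set has $J(E)\le1/A$. Then $\delta(E)\le\lambda_0(E)^2/A$, and \eqref{final} gives
$$1+\frac{C_0}A\lambda_0(E)^2\ge1+c_*\lambda_0(E)^2,$$
which is false. So $J(E)>1/A$ for every admissible set. Together with Proposition \ref{upper} and \eqref{A2}, this proves (3).

Let $N\ge3$ and $D\ge D_1$. By Proposition \ref{upper} we have $\mu_{p^*}(D)<1/A$, so a minimizing sequence $E_n$ eventually satisfies \eqref{final}. If the infimum were not attained, Lemma \ref{comp} would give $\delta(E_n)\to0$. Passing to the limit in \eqref{final}, we would get $A\mu_{p^*}(D)\ge1$, a contradiction.
\end{proof}

\section{Perspectives}
The following questions are left open.
\begin{description}
\item[The planar threshold] For $N=2$ and $p=4/3$, optimal sets exist when $2.6\le D\le3.4$ and do not exist when $D\ge D_0$. We do not know whether a single value of $D$ separates the two behaviours.
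\item[Small values of $D$ at the critical exponent] For $N\ge3$ the strict inequality of Proposition \ref{upper} holds for every $D$. However, Proposition \ref{lower} identifies $1/A$ as the limiting value near the ball only for large $D$. For small $D$ other deformations of the main body have to be taken into account.
\item[Shape of the minimizers] We have not studied the regularity or the number of components of the minimizers for finite $p$. For $p=\infty$ and $N=2$, it would be interesting to know whether the annulus used in Section \ref{sec4} is itself optimal at $D=2\sqrt2$.
\end{description}

\end{document}
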